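\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{tikz, amsthm, amsmath, amsfonts, amssymb, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\col}{col}

\title{Homotopy Types of Layer Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
The layer points of a hierarchical clustering mark the first appearances of its clusters, and they form a poset. With one parameter, every component of this poset is contractible. We ask which homotopy types occur for the global layer points of Adamyk \cite{Adamyk} when there are $n$ parameters. Every component of a finite layer poset has Lusternik--Schnirelmann category at most $n-1$, and every finite complex of dimension at most $n-1$ occurs. Thus the $d$-torus requires exactly $d+1$ parameters. With two parameters, every component is homotopy equivalent to a wedge of spheres, and the number of spheres of each dimension can be computed in polynomial time.

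We then turn to Lesnick, or degree-Rips, clusterings. Up to isolated points, their layer posets have exactly the homotopy types of finite disjoint unions of finite wedges of spheres. The spheres do not depend on ties among the distances or on a large ambient dimension: on the real line, there are open sets of configurations whose layer posets have exponentially many spheres.

\section{Introduction}

A hierarchical clustering describes how the clusters in a data set grow and merge as one or more parameters vary. Most small changes of the parameters leave the clusters alone, so it is natural to keep only the places where a new cluster appears. This paper is about the shape of what is kept.

We work with the $\vec{v}$-hierarchical clusterings of Rolle and Scoccola \cite{RS}. Such a clustering, $H$, has a poset $\Gamma(H)$ of pairs $(\vec{s}, S)$, where $S$ is a cluster at the parameter value $\vec{s}$. Following Adamyk \cite{Adamyk}, we call $(\vec{s}, S)$ a global layer point if $S$ is not a cluster at any smaller parameter value. These points form the layer poset $\Lambda(H) \subseteq \Gamma(H)$, which we assume to be finite. The main example is the two-parameter clustering $LX$ given by the path components of the Lesnick complexes of a finite metric space $X$ \cite{LW}.

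Layers were introduced by Jardine in \cite{Layers}. For the one-parameter slices of $LX$ at a fixed density, he proved that the branch points and the layer points are strong deformation retracts of the whole hierarchy \cite[Lemma 7]{Branches}, \cite[Lemma 6]{LayersStab}. In particular, both posets are contractible. The retraction is what carries interleavings of clusterings over to layer points, and Adamyk constructed a similar function $\Gamma(H) \to \Lambda(H)$ for any number of parameters. However, with two parameters the order complex $B\Lambda(H)$ can be a circle (Example~\ref{exmp:circle}). This raises the question we study: which homotopy types can the layer poset of an $n$-parameter clustering have?

The statement that survives from the one-parameter case is a bound on Lusternik--Schnirelmann category. Every component $Q$ of the layer poset of an $n$-parameter clustering satisfies
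\[ \cat (BQ) \leq n-1 \]
(Theorem~\ref{thm:cat}), although the dimension of $BQ$ is unbounded. For $n=1$ this is contractibility. In the other direction, every finite complex of dimension at most $n-1$ is homotopy equivalent to such a layer poset (Theorem~\ref{thm:realize}). So the bound is sharp for every $n$, and each additional parameter produces new homotopy types. For $n \geq 3$ we do not determine all of the homotopy types between these two bounds.

For $n=2$ the answer is complete. Each component is homotopy equivalent to a wedge of spheres (Theorem~\ref{thm:wedge}), and every finite wedge occurs. The spheres can be counted in polynomial time, whereas with three parameters it is undecidable whether the layer poset is simply connected.

The closest earlier result is due to Chach\'olski, Levi and Meshulam \cite[Theorem 3.4]{CLM}. They showed that the nonempty finite posets of order dimension at most two have exactly the homotopy types of finite wedges of spheres. Layer posets of two-parameter clusterings include all of those posets, but they can have arbitrarily large order dimension (Note~\ref{note:dimension}), so Theorem~\ref{thm:wedge} extends their result to a larger class. What a layer poset does retain is that the elements above any one element embed in $\RR^n$. Our method is to glue together the Scarf complexes \cite{Scarf, BPS} of these subsets of $\RR^n$. Ossona de Mendez \cite{OdM} showed that a simplicial complex whose face poset has order dimension $n$ embeds in $\RR^{n-1}$, which bounds the category of a face poset by its order dimension. Corollary~\ref{cor:orderdim} gives the same bound on category for all finite connected posets.

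Lesnick clusterings turn out to be as general as possible. After adding isolated points, the layer poset of any tame two-parameter clustering is isomorphic to some $\Lambda(LX)$ (Theorem~\ref{thm:lesnick}). This classifies the homotopy types of the posets $\Lambda(LX)$ up to isolated points (Corollary~\ref{cor:classify}). It also shows that in general no retraction $\Gamma(H) \to \Lambda(H)$ preserves order, which limits the multi-parameter stability argument of \cite{Adamyk}; see Section~\ref{subsec:stability}.

Finally, we show that large wedges occur for ordinary data. Every finite wedge of spheres of dimension at least four is a homotopy retract of $B\Lambda(LX)$ for all $X$ in some open set of configurations on the real line (Theorem~\ref{thm:line}). With $N$ points, the total Betti number is always less than $N^2 2^N$, and on the line it can be at least $2^{N/12-1}$ (Corollary~\ref{cor:exponential}).

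\section{Layer Posets}

\subsection{Layer Points}
A clustering of a set $Z$ is a family of pairwise disjoint nonempty subsets, its clusters. For clusterings $A$ and $A'$, we write $A \leq A'$ when every cluster of $A$ lies in a cluster of $A'$. An $n$-parameter clustering is an order preserving map $H$ from a product of $n$ posets, each $\RR$ or $\RR^{op}$, to the clusterings of $Z$, which takes the empty clustering as a value. Changing signs turns $\RR^{op}$ into $\RR$, so throughout this section the domain is $\RR^n$.

The poset $\Gamma(H)$ consists of the pairs $(\vec{s}, S)$ with $S \in H(\vec{s})$, where $(\vec{s}, S) \leq (\vec{t}, T)$ means $\vec{s} \leq \vec{t}$ and $S \subseteq T$. We call $\vec{s}$ the position of $(\vec{s}, S)$.

\begin{defn}
An element $(\vec{s}, S) \in \Gamma(H)$ is a (global) layer point if $S \notin H(\vec{t})$ for all $\vec{t} < \vec{s}$. The layer poset $\Lambda(H)$ is the subposet of layer points. We say $H$ is tame if $\Lambda(H)$ is finite and every $(\vec{s}, S) \in \Gamma(H)$ lies above a layer point with the same cluster $S$.
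\end{defn}

Subposets always carry the induced order. The order complex $BQ$ of a finite poset $Q$ is the simplicial complex of nonempty chains in $Q$, and we identify simplicial complexes with their realizations. We write $\Sigma$ for unreduced suspension and count a point as the empty wedge of spheres. Standard facts about complexes can be found in \cite{Bjorner, Hatcher}.

\begin{exmp}\label{exmp:circle}
Let $H$ be the two-parameter clustering of $\{x,y,z\}$ in Figure~\ref{fig:circle}. Each of its four clusters has one layer point. The layer points for $\{x,y\}$ and $\{x,y,z\}$ have incomparable positions, so $B\Lambda(H)$ is a circle.
\end{exmp}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!20] (0,0) rectangle (4,3);
\draw[<->] (-0.3,0)--(4.3,0);
\draw[<->] (0,-0.3)--(0,3.3);
\draw (0,1.5)--(4,1.5);
\draw (2,0)--(2,1.5);
\node at (1,0.75) {$\{x\},\{y\}$};
\node at (3,0.75) {$\{x,y\}$};
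\node at (2,2.25) {$\{x,y,z\}$};
\fill (0,0) circle (2.5pt);
\fill (2,0) circle (2.5pt);
\fill (0,1.5) circle (2.5pt);
\node (x) at (7,0.5) {$\{x\}$};
\node (y) at (9.5,0.5) {$\{y\}$};
\node (u) at (7,2.5) {$\{x,y,z\}$};
\node (w) at (9.5,2.5) {$\{x,y\}$};
\draw (x)--(u);
\draw (x)--(w);
\draw (y)--(u);
\draw (y)--(w);
\end{tikzpicture}
\caption{On the left, a clustering that is empty outside the shaded quadrant, with the positions of its layer points in bold. Each region contains its left and bottom edges. On the right, its layer poset.}
\label{fig:circle}
\end{figure}

The restrictions on layer posets that we find all come from the following observation.

\begin{lem}\label{lem:upset}
Suppose $(\vec{s}, S)$ and $(\vec{t}, T)$ have a common lower bound in $\Gamma(H)$. If $\vec{s} \leq \vec{t}$, then $(\vec{s}, S) \leq (\vec{t}, T)$.
\end{lem}
\begin{proof}
The sets $S$ and $T$ both contain the cluster of the lower bound. So the cluster of $H(\vec{t})$ that contains $S$ meets $T$, and therefore equals $T$.
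\end{proof}

The order dimension of a finite poset is the least $n \geq 1$ such that it is isomorphic to a subposet of $\RR^n$ \cite{DM}. By Lemma~\ref{lem:upset}, the layer points above a given one form a poset of order dimension at most $n$. Every such poset is itself a layer poset.

\begin{prop}\label{prop:subposet}
Every finite subposet of $\RR^n$ is isomorphic to the layer poset of a tame $n$-parameter clustering.
\end{prop}
\begin{proof}
List its elements as $\vec{p}_1, \ldots, \vec{p}_m$ so that $\vec{p}_i \leq \vec{p}_j$ implies $i \leq j$. Let $H(\vec{s})$ have the single cluster $\{1, \ldots, i\}$, where $i$ is the largest index with $\vec{p}_i \leq \vec{s}$, and let it be empty if there is no such index. The cluster $\{1, \ldots, i\}$ occurs at $\vec{p}_i$, and it occurs only at positions $\vec{s} \geq \vec{p}_i$. Hence $H$ is tame, and $\vec{p}_i \mapsto (\vec{p}_i, \{1, \ldots, i\})$ is an isomorphism onto $\Lambda(H)$.
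\end{proof}

\begin{note}\label{note:dimension}
The converse fails already for $n=2$. Let $Z = \{1, \ldots, m\}$ with $m \geq 3$, and put $\vec{p}_i = (i, m+1-i)$. For $\vec{s} \geq \vec{0}$, let $H(\vec{s})$ consist of all singletons if $\vec{s}$ is above no $\vec{p}_i$, of $\{i\}$ and $Z \setminus \{i\}$ if $\vec{s}$ is above only $\vec{p}_i$, and of $Z$ otherwise. Let $H$ be empty elsewhere. This clustering is tame. Its layer points $(\vec{0}, \{i\})$ and $(\vec{p}_j, Z \setminus \{j\})$ are comparable exactly when $i \neq j$, so they form the standard example of a poset of order dimension $m$ \cite{DM}.
\end{note}

\subsection{Category}
For a connected complex $K$, the Lusternik--Schnirelmann category $\cat(K)$ is the least $r$ such that $K$ is covered by $r+1$ open sets whose inclusions into $K$ are null-homotopic. It is a homotopy invariant. It is at most $\dim K$, and it is at least the length of any nonzero cup product of classes of positive degree \cite[Chapter 1]{CLOT}.

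\begin{theorem}\label{thm:cat}
Let $H$ be an $n$-parameter clustering and let $Q$ be a finite connected subposet of $\Gamma(H)$. Then $\cat(BQ) \leq n-1$.
\end{theorem}

The theorem applies to each component of a finite layer poset, and equally to the global branch points of \cite{Adamyk}. To prove it, we will replace $BQ$ by a space that lies over a complex of dimension at most $n-1$, with contractible fibres over the vertices. The first step is to remove ties among the positions.

\begin{defn}
An $n$-chart on a finite poset $Q$ is an order preserving map $\pi = (\pi_1, \ldots, \pi_n): Q \to \RR^n$ such that each $\pi_i$ is injective and
\begin{equation}\label{eq:chart}
b \geq a, \quad b' \geq a, \quad \pi(b) \leq \pi(b') \qquad \Longrightarrow \qquad b \leq b'.
\end{equation}
\end{defn}

A chart restricts to a chart on any subposet. Every finite $Q \subseteq \Gamma(H)$ has an $n$-chart. To construct one, fix a linear extension of $Q$, sort $Q$ by the $i^{th}$ coordinate of position with ties broken by the linear extension, and let $\pi_i(a)$ be the rank of $a$ in this list. Each $\pi_i$ is injective and preserves order. If $\pi(b) \leq \pi(b')$, then the position of $b$ is at most that of $b'$, so (\ref{eq:chart}) follows from Lemma~\ref{lem:upset}.

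Fix a finite poset $Q$ with an $n$-chart. For a nonempty subset $\sigma \subseteq Q$, define $\mu(\sigma) \in \RR^n$ by
\[ \mu_i(\sigma) = \min_{b \in \sigma} \pi_i(b). \]
We say that $b \in Q$ dominates $\sigma$ if $\pi_i(b) > \mu_i(\sigma)$ for every $i$.

\begin{defn}
For $a \in Q$, let $\Delta_a$ be the set of nonempty subsets of $Q_{\geq a}$ that are not dominated by any element of $Q_{\geq a}$.
\end{defn}

Up to reversing the order, $\Delta_a$ is the Scarf complex of $\pi(Q_{\geq a})$ \cite{Scarf, BPS}. The first two parts of the next lemma are known properties of Scarf complexes, which we prove for completeness. The third allows us to glue them.

\begin{lem}\label{lem:scarf}
Let $a \in Q$.
\begin{enumerate}[label=\roman*.)]
\item $\Delta_a$ is a simplicial complex of dimension at most $n-1$. Its vertices are the maximal elements of $Q$ that lie in $Q_{\geq a}$.
\item $\Delta_a$ is contractible.
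\item If $a \leq a'$, then $\Delta_{a'} = \{ \sigma \in \Delta_a \mid \sigma \subseteq Q_{\geq a'} \}$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\sigma \subseteq \tau$, then $\mu(\tau) \leq \mu(\sigma)$, so any element that dominates $\sigma$ also dominates $\tau$. Hence $\Delta_a$ is a simplicial complex. If $b \in \sigma \in \Delta_a$, then $b$ does not dominate $\sigma$, so $\pi_i(b) = \mu_i(\sigma)$ for some $i$. Since each $\pi_i$ is injective, $|\sigma| \leq n$. For $b, b' \geq a$, the definition of a chart shows that $b'$ dominates $\{b\}$ if and only if $b' > b$. This proves the first part.

For the second part, we collapse the full simplex on $Q_{\geq a}$ onto $\Delta_a$. Whether a set is dominated depends only on its value under $\mu$. List the values of the sets outside $\Delta_a$ as $\vec{m}_1, \ldots, \vec{m}_r$, so that $\vec{m}_i \leq \vec{m}_j$ implies $i \leq j$. Suppose the simplices with values $\vec{m}_1, \ldots, \vec{m}_{j-1}$ have been removed. Then any remaining simplex that contains a simplex of value $\vec{m}_j$ also has value $\vec{m}_j$.

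Choose $b \geq a$ that dominates the simplices of value $\vec{m}_j$. Since $b$ attains none of the minima, adding or deleting $b$ keeps such a simplex nonempty and does not change its value. These simplices therefore fall into pairs $(\sigma, \sigma \cup \{b\})$ with $b \notin \sigma$. Remove the pairs in order of decreasing $|\sigma|$. When we reach $\sigma$, the only remaining simplex that properly contains it is $\sigma \cup \{b\}$, so each removal is an elementary collapse. After step $r$, what remains is $\Delta_a$.

For the third part, let $\sigma \subseteq Q_{\geq a'}$ and suppose $b \geq a$ dominates $\sigma$. Then $\pi(a') \leq \mu(\sigma) \leq \pi(b)$, so $b \geq a'$ by (\ref{eq:chart}). Thus $\sigma$ is dominated by an element of $Q_{\geq a}$ if and only if it is dominated by an element of $Q_{\geq a'}$.
\end{proof}

Now put
\[ \Delta = \bigcup_{a \in Q} \Delta_a \qquad \text{and} \qquad F_\sigma = \{ a \in Q \mid \sigma \in \Delta_a \} \quad \text{for } \sigma \in \Delta. \]
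Each $F_\sigma$ is a nonempty down-set of $Q$ by Lemma~\ref{lem:scarf}, and $F_\tau \subseteq F_\sigma$ when $\sigma \subseteq \tau$. For a vertex $b$ of $\Delta$ we have $F_b = Q_{\leq b}$, so $BF_b$ is a cone. Let
\[ E = \bigcup_{\sigma \in \Delta} BF_\sigma \times \sigma \ \subseteq \ BQ \times \Delta. \]
The cells of $E$ are the products $c \times \sigma$ where $c$ is a chain and $\sigma \in \Delta_{\max c}$. The fibre of $E \to \Delta$ over an interior point of $\sigma$ is $BF_\sigma$.

\begin{lem}\label{lem:model}
The projection $p: E \to BQ$ is a homotopy equivalence.
\end{lem}
\begin{proof}
Let $c$ be a closed simplex of $BQ$ with least element $a$. Adding $a$ to a face of $c$ does not change the greatest element of that face. So moving the first coordinate along a straight line to $a$ is a deformation retraction of $p^{-1}(c)$ onto $\{a\} \times \Delta_a$. By Lemma~\ref{lem:scarf}, $p^{-1}(c)$ is contractible.

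It follows by induction on the number of simplices that $p^{-1}(A) \to A$ is a homotopy equivalence for every subcomplex $A \subseteq BQ$. Indeed, removing a maximal simplex $c$ from $A$ leaves a subcomplex $A'$ with $A' \cap c = \partial c$. The map $p$ is a homotopy equivalence over $A'$, $c$ and $\partial c$, and so it is one over $A$ by the gluing lemma.
\end{proof}

We can now adapt the usual proof that category is at most dimension.

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
By Lemma~\ref{lem:model}, $E$ is connected and it is enough to bound $\cat(E)$. For $\sigma \in \Delta$, let $O_\sigma$ be the set of points of $\Delta$ whose barycentric coordinates at the vertices of $\sigma$ are positive and strictly larger than all of their other coordinates. These open sets cover $\Delta$, and those belonging to distinct simplices of the same dimension are disjoint. Let $U_\sigma \subseteq E$ be the preimage of $O_\sigma$.

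Choose a vertex $b \in \sigma$. If $(x,y) \in U_\sigma$, then $y$ is an interior point of some simplex $\tau \supseteq \sigma$, and $x \in BF_\tau$. Hence the homotopy
\[ \big((x,y), t\big) \mapsto \big(x, (1-t)y + tb\big) \]
stays in $E$. It moves $U_\sigma$ into the cone $BF_b \times \{b\}$, so the inclusion of $U_\sigma$ is null-homotopic.

For $0 \leq j \leq n-1$, let $U_j$ be the union of the sets $U_\sigma$ with $\dim \sigma = j$. This is a disjoint union of open sets and $E$ is path connected, so the inclusion of $U_j$ is also null-homotopic. The $n$ sets $U_j$ cover $E$.
\end{proof}

Together with Proposition~\ref{prop:subposet}, this gives a statement about arbitrary posets.

\begin{cor}\label{cor:orderdim}
The order dimension of a finite connected poset $Q$ is at least $\cat(BQ)+1$.
\end{cor}

\subsection{Realizing Complexes}
We next show that Theorem~\ref{thm:cat} cannot be improved.

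\begin{theorem}\label{thm:realize}
Let $K$ be a finite simplicial complex of dimension at most $n-1$. Then there is a tame $n$-parameter clustering $H$ of a finite set with $B\Lambda(H) \simeq K$.
\end{theorem}

The idea is to use the stars of simplices as clusters. The difficulty is that the stars in a connected complex must eventually merge into one cluster, and a layer point for that cluster could make the poset a cone. We avoid this by letting the final cluster take the place of one of the stars.

\begin{proof}
Clusterings of disjoint sets can be combined, and this takes the disjoint union of their layer posets. So we may assume that $K$ is connected.

We first replace $K$ by a finite $\Delta$-complex $K'$, in the sense of \cite[Section 2.1]{Hatcher}, that has one vertex and dimension at most $n-1$. If $\dim K \leq 1$, take a wedge of circles. Otherwise, order the vertices of $K$, choose a spanning tree $T$, and identify all of the vertices. For each edge $e$ of $T$, attach a $2$-simplex all three of whose edges are $e$. Each new simplex forms a dunce cap, so their union $C$ is contractible. The resulting complex satisfies
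\[ K' \simeq K'/C = K/T \simeq K. \]

Let $K''$ be the barycentric subdivision of $K'$, and give the barycentre of each $j$-simplex the colour $j+1 \in \{1, \ldots, n\}$. The vertices of a simplex $\sigma$ of $K''$ have distinct colours, which form a set $\col(\sigma)$. Hence $K''$ is a regular cell complex, and $\sigma$ has exactly one face for each nonempty subset of $\col(\sigma)$. Exactly one vertex, $o$, has colour $1$.

Let $Z$ be the set of simplices of $K''$. Put $S_o = Z$, and for $\sigma \neq o$ let $S_\sigma$ be the set of simplices that have $\sigma$ as a face. These sets are distinct, since for $\sigma \neq o$ the set $S_\sigma$ omits $o$ and has least element $\sigma$. Writing $I(\vec{s}) = \{ i \mid s_i < 1\}$, define
\[ H(\vec{s}) = \begin{cases}
\{ S_\sigma \mid \col(\sigma) = I(\vec{s}) \} & \vec{s} \geq \vec{0}, \ I(\vec{s}) \neq \emptyset \\
\{Z\} & I(\vec{s}) = \emptyset \\
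\emptyset & \vec{s} \not\geq \vec{0}.
\end{cases} \]
Distinct simplices with the same colours are not faces of a common simplex, and $o$ is the only simplex with colour set $\{1\}$. So each $H(\vec{s})$ is a clustering. If $\tau$ is a face of $\sigma$, then $S_\sigma \subseteq S_\tau$, so $H$ preserves order.

Let $\vec{e}_\sigma \in \{0,1\}^n$ have its zeros exactly in the coordinates $\col(\sigma)$. Among the positions $\vec{s} \geq \vec{0}$, a cluster $S_\sigma$ with $\sigma \neq o$ occurs when $I(\vec{s}) = \col(\sigma)$, and $S_o$ occurs when $I(\vec{s}) \subseteq \{1\}$. In both cases the least such position is $\vec{e}_\sigma$. Thus $H$ is tame and its layer points are the pairs $(\vec{e}_\sigma, S_\sigma)$.

We have $(\vec{e}_\sigma, S_\sigma) \leq (\vec{e}_\tau, S_\tau)$ if and only if $\col(\tau) \subseteq \col(\sigma)$ and $S_\tau$ is the cluster at $\vec{e}_\tau$ that contains $S_\sigma$. This says exactly that $\tau$ is a face of $\sigma$. So $\Lambda(H)$ is the opposite of the face poset of the regular cell complex $K''$, and $B\Lambda(H)$ is homeomorphic to $K''$.
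\end{proof}

\begin{cor}\label{cor:torus}
Let $K$ be a finite connected simplicial complex, and let $n(K)$ be the least number of parameters of a tame clustering $H$ with $B\Lambda(H) \simeq K$. Then
\[ \cat(K) + 1 \leq n(K) \leq \dim K + 1. \]
In particular, $n(K) = d+1$ for the $d$-torus and for real projective $d$-space.
\end{cor}

The last claim holds because both spaces have a nonzero product of $d$ classes of degree one in mod $2$ cohomology.

\begin{note}\label{note:undecidable}
By Theorem~\ref{thm:realize}, every finitely presented group is the fundamental group of a three-parameter layer poset. The clustering can be computed from the presentation, and it is described by its values on $\{0,1\}^3$. There is no algorithm that decides whether a finitely presented group is trivial \cite{Rabin}, so there is none that decides whether such a layer poset is simply connected.
\end{note}

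\subsection{Two Parameters}
When $n=2$, the complex $\Delta$ is a graph, and $E$ can be described completely.

\begin{theorem}\label{thm:wedge}
Let $H$ be a two-parameter clustering and let $Q$ be a finite connected subposet of $\Gamma(H)$. Then
\[ BQ \ \simeq \ \Delta \vee \bigvee_{e} \Sigma BF_e, \]
where $e$ ranges over the edges of $\Delta$. Consequently, $BQ$ is homotopy equivalent to a finite wedge of spheres.
\end{theorem}
\begin{proof}
The space $E$ is formed from the disjoint cones $BF_b$, one for each vertex of $\Delta$, by attaching a cylinder $BF_e \times e$ for each edge. Collapsing each cone to a point does not change the homotopy type, and it turns each cylinder into $\Sigma BF_e$. A point of $BF_e$ determines an arc between the poles of $\Sigma BF_e$. Choosing one such arc for each edge gives a copy of the connected graph $\Delta$, to which each $\Sigma BF_e$ is attached along a contractible subcomplex. With Lemma~\ref{lem:model}, this proves the formula.

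The endpoints of $e$ are distinct maximal elements of $Q$, so neither belongs to $F_e$. By induction on $|Q|$, each component of $BF_e$ is homotopy equivalent to a wedge of spheres. The same then holds for $\Sigma BF_e$, because $\Sigma(A \sqcup A') \simeq \Sigma A \vee \Sigma A' \vee S^1$ for nonempty complexes $A$ and $A'$. Finally, $\Delta$ is homotopy equivalent to a wedge of circles.
\end{proof}

Applying the theorem to each component gives, for any finite $Q \subseteq \Gamma(H)$,
\begin{equation}\label{eq:homology}
H_j(BQ) \cong H_j(\Delta) \oplus \bigoplus_e \widetilde{H}_{j-1}(BF_e).
\end{equation}
This recursion can be used both to count the spheres and to bound their number.

\begin{prop}\label{prop:count}
Let $H$ be a two-parameter clustering and let $Q \subseteq \Gamma(H)$ be finite and nonempty.
\begin{enumerate}[label=\roman*.)]
\item Given $Q$ and a $2$-chart, the Betti numbers of every component of $BQ$ can be computed in time polynomial in $|Q|$.
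\item If the second coordinate of position takes at most $r$ values on $Q$, then the sum $\beta(Q)$ of the Betti numbers of $BQ$ is at most $2^{r-1}|Q|$.
\end{enumerate}
\end{prop}
\begin{proof}
Call a subposet a block if it is a component of $\{ a \in Q \mid \pi(a) \leq \vec{m} \}$ for some $\vec{m} \in \pi_1(Q) \times \pi_2(Q)$. There are at most $|Q|^3$ blocks, and they include the components of $Q$.

Let $C$ be a block, and form $\Delta$ and the posets $F_e$ for $C$, using the restricted chart. Each $F_e$ is a down-set in $\{ a \in C \mid \pi(a) \leq \mu(e)\}$. It is also an up-set there. For if $a \in F_e$, $a' \geq a$ and $\pi(a') \leq \mu(e)$, then both endpoints of $e$ lie above $a'$ by (\ref{eq:chart}), and so $e \in \Delta_{a'}$ by Lemma~\ref{lem:scarf}. Hence the components of $F_e$ are blocks smaller than $C$. We can therefore apply (\ref{eq:homology}) to all blocks in order of increasing size. The graph $\Delta$ and the sets $F_e$ can be found in polynomial time from their definitions, and every Betti number involved is at most $2^{|Q|}$. This proves the first part.

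For the second part, number the values of the second coordinate increasingly from $1$, and call the resulting number the row of an element. The vertices of $\Delta_a$ have pairwise incomparable positions by Lemma~\ref{lem:upset}. So they lie in distinct rows, and their first coordinates decrease as the row increases. An edge of $\Delta_a$ joins two vertices that are consecutive in this order, since a vertex between them would dominate it.

For an edge $e$ of $\Delta$, let $j(e) \leq r-1$ be the smaller of the rows of its endpoints. We have just seen that $j$ is injective on the edges of each $\Delta_a$. Thus the sets $F_e$ with a given value of $j(e)$ are pairwise disjoint. Each $F_e$ occupies at most $j(e)$ rows. The Betti numbers of $\Delta$ sum to at most its number of vertices and edges, so (\ref{eq:homology}) and induction on $r$ give
\[ \beta(Q) \leq |Q| + \sum_e \beta(F_e) \leq |Q| + \sum_{j=1}^{r-1} 2^{j-1} |Q| = 2^{r-1}|Q|. \qedhere \]
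\end{proof}

\section{Layer Posets of Lesnick Clusterings}

\subsection{Realizing Two-Parameter Clusterings}
Let $X$ be a finite metric space. For $s \geq 0$, the $s$-neighbours of $x \in X$ are the other points within distance $s$ of $x$, and we call their number the degree of $x$ at scale $s$.

\begin{defn}
The Lesnick clustering $LX$ is indexed by $\RR \times \RR^{op}$. For $s \geq 0$, the clusters of $LX(s,t)$ are the components of the graph whose vertices are the points of degree at least $t$ at scale $s$, and whose edges join $s$-neighbours. For $s<0$, the clustering is empty.
\end{defn}

For $t \geq 0$ this is the clustering $\pi_0 L_{s, \lceil t \rceil}(X)$ of \cite{Adamyk}. Note that $(s,t) \leq (s',t')$ now means $s \leq s'$ and $t \geq t'$.

A cluster $S \in LX(s,t)$ remains a cluster when $s$ is lowered to the largest distance in $X$ that does not exceed it (possibly zero), and when $t$ is raised to the least degree of a point of $S$. It follows that $LX$ is tame. It also follows that in every layer point $(s,k,S)$, the scale $s$ is a distance and $k$ is the least degree in $S$ at that scale.

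\begin{theorem}\label{thm:lesnick}
Let $H$ be a tame two-parameter clustering and let $0 < \epsilon \leq 1$. There is a finite metric space $X$, with all nonzero distances in $[1, 1+\epsilon]$, such that $\Lambda(LX)$ is isomorphic to the disjoint union of $\Lambda(H)$ and a set of isolated points.
\end{theorem}
\begin{proof}
We may assume that $\Lambda(H)$ is nonempty. Choose an $m \times m$ grid that contains the positions of all layer points of $H$. Index it by pairs $(j,k)$ with $1 \leq j,k \leq m$, so that $(j,k) \leq (j',k')$ when $j \leq j'$ and $k \geq k'$. Since $H$ is tame, its layer points are the elements of $\Gamma(H)$ on the grid whose cluster does not occur at a smaller grid position.

Let $\mathcal{S}$ be the finite set of all clusters of $H$. For $S \in \mathcal{S}$, let $\kappa_S(j)$ be the largest $k$ such that $S$ lies in a cluster of $H(j,k)$. Set $\kappa_S(j) = 0$ if there is no such $k$, or if $j=0$. Then $\kappa_S$ is nondecreasing, and $S$ lies in a cluster of $H(j,k)$ if and only if $k \leq \kappa_S(j)$. We will represent $S$ by a group of points whose degrees follow $\kappa_S$.

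Put $D = |\mathcal{S}|+1$ and choose $M \geq D+m$. On the set $A = \ZZ/M \times \{0,1\}$, let $C_r$ be the graph that joins $(i,0)$ to $(i+c,1)$ for $0 \leq c < r$. For $2 \leq r \leq M$, these graphs are nested, connected and $r$-regular.

Let $X = \mathcal{S} \times A$ and $A_S = \{S\} \times A$. Let $e_S$ be the number of other members of $\mathcal{S}$ that meet $S$. For $0 \leq j \leq m$, define a graph $G_j$ on $X$ as follows:
\begin{enumerate}[label=\roman*.)]
\item join $(S,y)$ to $(T,y)$ whenever $S \neq T$ and $S \cap T \neq \emptyset$, and
\item on $A_S$, place a copy of $C_r$ with $r = D - e_S + \kappa_S(j)$.
\end{enumerate}
Here $2 \leq r \leq M$, so each $A_S$ is connected. Every point of $A_S$ has degree
\[ D + \kappa_S(j) \leq M < |X|-1 \]
in $G_j$. Let $G_{m+1}$ be the complete graph, so that $G_0 \subseteq \cdots \subseteq G_{m+1}$. Put $\rho_j = 1 + \epsilon j/(m+1)$, and give two distinct points the distance $\rho_j$, where $G_j$ is the first graph in which they are adjacent. These distances lie in $[1,2]$, so they define a metric.

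The components of $G_j$ are the same for all $j \leq m$, so no layer point has position $(\rho_j, D)$ with $1 \leq j \leq m$. The layer points of $LX$ therefore fall into four families, with positions
\[ (0,0), \qquad (\rho_0, D), \qquad (\rho_j, D+k) \ \text{ for } 1 \leq j,k \leq m, \qquad (\rho_{m+1}, |X|-1). \]
Both the scale and the degree strictly increase from each family to the next, so points in different families are incomparable. Distinct clusters at one position are also incomparable. Thus the first, second and fourth families consist of isolated points.

At $(\rho_j, D+k)$, the vertex set is the union of those $A_S$ for which $S$ lies in a cluster $T \in H(j,k)$. Such an $A_S$ is equal or adjacent to $A_T$, and there are no edges between groups that belong to different clusters of $H(j,k)$. Hence
\[ LX(\rho_j, D+k) = \{ \widehat{T} \mid T \in H(j,k) \}, \qquad \text{where} \quad \widehat{T} = \bigcup_{S \in \mathcal{S}, \ S \subseteq T} A_S. \]
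The set $\widehat{T}$ does not depend on $(j,k)$, and $\widehat{T} \subseteq \widehat{T'}$ if and only if $T \subseteq T'$. Any layer point of $LX$ whose position is below $(\rho_j, D+k)$ belongs to the third family. Since $LX$ is tame, $(\rho_j, D+k, \widehat{T})$ is therefore a layer point exactly when $((j,k), T)$ is one. So the third family is isomorphic to $\Lambda(H)$.
\end{proof}

The size of $X$ does not depend on $\epsilon$. For small $\epsilon$, the space $X$ is a small perturbation of the vertex set of a regular simplex, so it embeds isometrically in a Euclidean space. The isolated points cannot be avoided, since $(0,0,\{x\})$ is isolated in $\Lambda(LX)$ for every point $x$ of every finite metric space.

By \cite[Theorem 3.4(b)]{CLM}, any finite wedge of spheres of dimensions at least zero is homotopy equivalent to $BP$ for a finite subposet $P \subseteq \RR^2$. A disjoint union of such posets is again a subposet of $\RR^2$. Combining this with Proposition~\ref{prop:subposet} and Theorems~\ref{thm:wedge} and~\ref{thm:lesnick} gives the classification.

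\begin{cor}\label{cor:classify}
For every finite metric space $X$, the complex $B\Lambda(LX)$ is homotopy equivalent to a finite disjoint union of finite wedges of spheres. Conversely, after isolated points are added, every such disjoint union occurs for a finite subset $X$ of a Euclidean space.
\end{cor}

\subsection{Consequences for Stability}\label{subsec:stability}
The stability arguments of \cite{Branches, LayersStab, Adamyk} all pass through a retraction of the hierarchy. An order preserving retraction places a strong condition on the layer poset.

\begin{prop}\label{prop:noretract}
If $\Lambda(H)$ is finite and there is an order preserving retraction $m: \Gamma(H) \to \Lambda(H)$, then every component of $B\Lambda(H)$ is a cone.
\end{prop}
\begin{proof}
If $(\vec{s}, S)$ and $(\vec{t}, T)$ have a common lower bound, then $S$ meets $T$, so they lie in one cluster at the least upper bound of $\vec{s}$ and $\vec{t}$. Hence having a common upper bound is a transitive relation on $\Gamma(H)$, and each component of $\Gamma(H)$ is directed. A component $Q$ of $\Lambda(H)$ therefore has an upper bound $\gamma \in \Gamma(H)$, and $m(\gamma)$ is a greatest element of $Q$.
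\end{proof}

So as soon as a sphere of positive dimension is present, no choice of the function $m$ in \cite[Section 2.2]{Adamyk} preserves order. The proof of \cite[Theorem 15]{Adamyk} uses $m$ as a map of posets, and it does not apply to such clusterings. The one-parameter results of that paper are not affected.

One of those results, \cite[Corollary 27]{Adamyk}, concerns a sample $X \subseteq Y$ for which two numbers are small. The first, $h(Y,X)$, is the largest distance from a point of $Y$ to $X$. The second, $N_k(X,Y)$, is the least scale at which every point of $X$ has $k$ neighbours in $Y$. Neither these numbers nor interleavings control the homotopy type of the global layer poset.

\begin{cor}\label{cor:unstable}
Let $W$ be a finite connected wedge of spheres and let $0 < \epsilon \leq 1$.
\begin{enumerate}[label=\roman*.)]
\item There are two metrics on a finite set that differ by at most $\epsilon$, such that one layer poset is an antichain and the other has a component homotopy equivalent to $W$.
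\item For every nonempty finite metric space $X$ and every $k$, there is a finite metric space $Y \supseteq X$ with $h(Y,X) < \epsilon$ and $N_k(X,Y) < \epsilon$, such that $B\Lambda(LY)$ has a component homotopy equivalent to $W$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $X'$ be the space constructed in Theorem~\ref{thm:lesnick} from a clustering with $B\Lambda(H) \simeq W$. For the first part, compare $X'$ with the metric in which all nonzero distances are $1$. The layer points of the latter are the points $(0,0,\{x\})$ and $(1, |X'|-1, X')$, which form an antichain.

For the second part, take $M$ large enough that $|X'| > k$. Rescale $X'$ so that its diameter $\delta$ is less than $\epsilon$ and less than every nonzero distance in $X$. Give $Y = X \times X'$ the maximum metric, and identify $X$ with $X \times \{x'\}$ for some $x' \in X'$. Then $h(Y,X)$ and $N_k(X,Y)$ are at most $\delta$. At scales below $\delta$, the clustering $LY$ consists of $|X|$ disjoint copies of $LX'$, and these scales include the copies of $\Lambda(H)$. All degrees are less than $|X'|-1$ at these scales, and they are at least $|X'|-1$ at all other scales. So no layer point with $s < \delta$ is comparable to one with $s \geq \delta$, and each copy of $\Lambda(H)$ is a component of $\Lambda(LY)$.
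\end{proof}

In the first part, the identity map interleaves the two Lesnick clusterings with a shift of $\epsilon$ in scale and none in density.

\section{The Special Case of the Real Line}
The spaces in Theorem~\ref{thm:lesnick} have many equal distances and lie in high dimensions. In this section we find spheres in the layer posets of subsets of $\RR$, in a way that survives small perturbations of the points.

\begin{theorem}\label{thm:line}
Let $P$ be a poset with $m \geq 1$ elements and order dimension at most two. There is a nonempty open set of configurations $X$ of $4m+12$ points in $\RR$ for which $\Sigma^4 BP$ is a homotopy retract of $B\Lambda(LX)$.
\end{theorem}

The configurations will be close to an arithmetic progression. Put $\ell = 2m+6$, and let $X = \{x_0, \ldots, x_{2\ell-1}\}$ with $|x_i - i| < \frac14$. For $0 \leq i < \ell$, let
\[ \tau_i = x_{i+\ell} - x_i. \]
These are the only distances in the interval $[\ell - \frac12, \ell + \frac12]$, and they lie in its interior. They involve disjoint pairs of points, so they can be put in any strict order, and each order defines a nonempty open set of configurations. We begin by finding the layer points at these scales.

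\begin{lem}\label{lem:line}
Suppose the numbers $\tau_i$ are distinct. At each scale in $[\ell - \frac12, \ell + \frac12]$ and each density, $LX$ has at most one cluster. There are exactly two layer points at scale $\tau_i$, with positions $(\tau_i, \ell + r)$ for $r = i$ and $r = \ell-1-i$.
\end{lem}
\begin{proof}
For $s$ in this interval, let $\chi_i$ be $1$ if $s \geq \tau_i$ and $0$ otherwise. For $0 \leq i < \ell$, the degrees at scale $s$ are
\begin{equation}\label{eq:degrees}
\deg x_i = \ell - 1 + i + \chi_i, \qquad \deg x_{\ell+i} = 2\ell - 2 - i + \chi_i.
\end{equation}
They weakly increase along the left half of $X$ and weakly decrease along the right half. So the points of degree at least $k$ are consecutive, and they form at most one cluster.

At scale $\tau_i$ only $x_i$ and $x_{\ell+i}$ gain a neighbour, reaching degrees $\ell+i$ and $2\ell-1-i$. These two numbers are different because $\ell$ is even. For any other integer $k$, the cluster does not change at $\tau_i$, so there is no layer point at $(\tau_i, k)$. For these two values of $k$, the cluster at $(\tau_i, k)$ contains a point that is not a vertex at any smaller position, so it gives a layer point.
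\end{proof}

Write $\langle i, r \rangle$ for the layer point at $(\tau_i, \ell+r)$. Since there is only one cluster at this position, a layer point lies below $\langle i, r \rangle$ as soon as its position does. In particular,
\[ \langle i, r \rangle \leq \langle i', r' \rangle \quad \Longleftrightarrow \quad \tau_i \leq \tau_{i'} \text{ and } r \geq r'. \]

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Choose an order of the form
\[ \tau_{\ell-1} < \tau_{m+2} < \tau_{m+1} < \tau_{m+3} < \{\tau_1, \ldots, \tau_m\} < \tau_0 < \{\tau_{m+4}, \ldots, \tau_{\ell-2}\}. \]
The order of $P$ is the intersection of two linear orders, so we can arrange $\tau_1, \ldots, \tau_m$ to make $\{ \langle i,i \rangle \mid 1 \leq i \leq m \}$ isomorphic to $P$. We identify $P$ with this subposet. Define
\begin{align*}
a_4 &= \langle 0, 0 \rangle, & a_4' &= \langle \ell-2, 1 \rangle, \\
a_3 &= \langle m+1, m+1 \rangle, & a_3' &= \langle m+3, m+2 \rangle, \\
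a_2 &= \langle m+1, m+4 \rangle, & a_2' &= \langle m+2, m+2 \rangle, \\
a_1 &= \langle \ell-1, \ell-1 \rangle.
\end{align*}
By (\ref{eq:degrees}), there is a cluster at $(\ell - \frac12, 2\ell-2)$. Let $a_1'$ be a layer point below it. Comparing positions, and using $\ell - 2 \geq m+4$, gives
\[ \{a_1, a_1'\} < \{a_2, a_2'\} < \{a_3, a_3'\} < P < \{a_4, a_4'\}, \]
meaning that every element of each set is below every element of the next. Hence $B\Lambda(LX)$ contains the join
\[ J = \{a_1, a_1'\} * \{a_2, a_2'\} * \{a_3, a_3'\} * \{a_4, a_4'\} * BP \ \cong \ S^3 * BP \ \cong \ \Sigma^4 BP. \]

We claim that the link of the simplex $\sigma = \{a_1, a_2, a_3, a_4\}$ in $B\Lambda(LX)$ is $BP$. There are five places where a layer point could be added to this chain.
\begin{enumerate}[label=\roman*.)]
\item Nothing lies strictly below $a_1$. The largest possible degree is $2\ell-1$, and no point has this degree at a scale less than $\tau_{\ell-1}$.
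\item A point $\langle i, r \rangle$ between $a_1$ and $a_2$ has $i \in \{\ell-1, m+2, m+1\}$ and $r \geq m+4$. The values of $r$ available for these $i$ are $\{\ell-1, 0\}$, $\{m+2, m+3\}$ and $\{m+1, m+4\}$, respectively. So the point is $a_1$ or $a_2$.
\item Nothing lies strictly between $a_2$ and $a_3$, since they are the only layer points at scale $\tau_{m+1}$.
\item A point $\langle i, r \rangle$ between $a_3$ and $a_4$ has $i \in \{0, \ldots, m+1\} \cup \{m+3\}$ and $r \leq m+1$. For these $i$ we have $\ell - 1 - i \geq m+2$, so $r = i \leq m+1$. The point is therefore $a_3$, $a_4$, or an element of $P$.
\item Nothing lies strictly above $a_4$. Since $\tau_{\ell-1} < \tau_0$, the formulas (\ref{eq:degrees}) show that the cluster of $a_4$ is all of $X$.
\end{enumerate}
This proves the claim, so every simplex that contains $\sigma$ belongs to $J$.

Let $R$ be the subcomplex of $B\Lambda(LX)$ consisting of the simplices that do not contain $\sigma$. By the claim, $B\Lambda(LX)/R = J/(J \cap R)$. The complex $J \cap R$ is the join of $BP$ with the $3$-ball obtained by removing the interior of $\sigma$ from $S^3$, so it is contractible. Therefore the composite
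\[ J \to B\Lambda(LX) \to B\Lambda(LX)/R \]
is a homotopy equivalence.
\end{proof}

By \cite[Theorem 3.4(b)]{CLM}, every finite wedge of spheres of dimension at least four is homotopy equivalent to $\Sigma^4 BP$ for some such $P$. Each open set in the theorem contains configurations in which all distances are distinct. The theorem also shows that the exponential growth allowed by Proposition~\ref{prop:count} takes place.

\begin{cor}\label{cor:exponential}
If $X$ is a metric space with $N$ points, then the Betti numbers of $B\Lambda(LX)$ sum to less than $N^2 2^N$, and they vanish in degrees $N$ and above. For every $r \geq 1$, there is a nonempty open set of configurations of $N = 12r+12$ points in $\RR$ for which
\[ \operatorname{rank} H_{r+3}\big(B\Lambda(LX)\big) \geq 2^r. \]
\end{cor}
\begin{proof}
The density of a layer point is one of $0, \ldots, N-1$. At a fixed density, any two clusters are nested or disjoint, so there are fewer than $2N$ clusters, and each has at most one layer point at that density. Hence $|\Lambda(LX)| < 2N^2$, and the first bound follows from Proposition~\ref{prop:count}. The clusters in a chain of layer points strictly increase, so $\dim B\Lambda(LX) \leq N-1$.

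For the lower bound, let $P$ consist of $r$ antichains of three elements, with each antichain lying entirely below the next. This poset has order dimension two, and $BP$ is homotopy equivalent to a wedge of $2^r$ spheres of dimension $r-1$. Now apply Theorem~\ref{thm:line} with $m = 3r$.
\end{proof}

\end{document}
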